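# A Sharp Barrier for Stable m-Sparse Sharpe Ratio Maximization on Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Lai and Li maximize the sample Sharpe ratio over long-only portfolios of at most $m$ assets by a proximal gradient algorithm (PGA), and give conditions under which its limit is globally optimal. We determine how far such guarantees can be extended on the simplest random input. Suppose that the returns of $N\approx\beta T$ assets over $T$ periods are independent standard Gaussians, that $m\approx\rho T$ with $0<\rho<1$, and that the ridge parameter is negligible. Let $T\to\infty$ and then $\beta\to\infty$. We prove that the global optimum is $\beta^{\rho/(1-\rho)+o(1)}$, whereas the best value attainable by an algorithm that is stable under small random perturbations of the data is $\beta^{\ln(1/(1-\rho))+o(1)}$. An explicit polynomial-time long-only algorithm attains the second exponent. The barrier also holds for polynomials of degree $o(T)$ with bounded second moment, and for PGA with any iteration cap independent of $T$. In this model, the sufficient conditions of Lin, Lai and Li fail at every fixed point with probability tending to one.

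## 1 Introduction

The Sharpe ratio (SR) compares the mean excess return of a portfolio with its standard deviation. Let $R\in\mathbb R^{T\times N}$ contain the excess returns of $N$ assets over $T$ periods, and put
$$p=\frac1TR^\top\mathbf 1_T,\qquad Q=\frac{R-\mathbf 1_Tp^\top}{\sqrt{T-1}},\qquad Q_\epsilon=Q^\top Q+\epsilon I .$$
Lin, Lai and Li [1] study the problem
$$S^*=\max\Big\{S(w):=\frac{p^\top w}{\sqrt{w^\top Q_\epsilon w}}\ :\ w\ge0,\ \mathbf 1_N^\top w=1,\ \|w\|_0\le m\Big\},\tag{1.1}$$
where $\epsilon>0$ may be arbitrarily small. They prove that their PGA finds a global optimum under certain conditions. On small random instances, it does so in more than 72% of their trials.

This suggests that global optimality might be attainable on typical inputs, which worst-case hardness would not exclude. A feature of the setting of [1] turns out to matter: $m$ is a constant fraction of $T$, between $1/12$ and $1/3$ in their experiments on market data. Each selected asset then contributes twice. Choosing it among many candidates improves the fit, and its weight is a free parameter that can cancel one dimension of sample risk. We show that, on Gaussian noise, a stable algorithm cannot combine these two effects as well as exhaustive search does.

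Write $\rho\approx m/T$ and $\beta\approx N/T$, and define
$$a_{\rm opt}=\frac{\rho}{1-\rho},\qquad a_{\rm st}=\ln\frac1{1-\rho}=\ln(1+a_{\rm opt}).$$
For independent standard Gaussian returns and $\epsilon\le\beta^{-2a_{\rm opt}}$, in the limit $T\to\infty$ followed by $\beta\to\infty$, our contributions are as follows.

1) The global optimum is $S^*=\beta^{a_{\rm opt}+o(1)}$ (Theorem 1).

2) A stable polynomial-time algorithm finds a feasible portfolio with SR $\beta^{a_{\rm st}-o(1)}$ (Theorem 2).

3) No stable algorithm attains a larger exponent with non-vanishing probability, even with short sales and unlimited computation. The same holds for polynomials of degree $o(T)$ with bounded second moment (Theorem 3 and Corollary 4). This is our main result.

4) PGA with any iteration cap independent of $T$ misses $S^*$ by a factor of at least $\beta^{a_{\rm opt}-a_{\rm st}-o(1)}$. Moreover, none of its fixed points satisfies the optimality conditions of [1] (Theorem 5).

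The barrier needs no complexity hypothesis. It concerns the stated classes of algorithms, not all polynomial-time algorithms.

## 2 Related Works and Existing Problems

### 2.1 Sparse Sharpe Ratio Optimization

In [1], problem (1.1) is reduced to minimizing $f(v)=\frac12v^\top Q_\epsilon v-p^\top v$ over $\Omega=\{v\ge0:\|v\|_0\le m\}$. PGA is implemented as
$$v^{(0)}=p,\qquad v^{(k+1)}=P_\Omega\big(v^{(k)}-\alpha\nabla f(v^{(k)})\big),\qquad\alpha=0.999/\|Q_\epsilon\|,\tag{2.1}$$
with a cap of $10^4$ iterations. Here $P_\Omega$ keeps the $m$ largest positive entries, or all positive entries if there are fewer. Unmarked norms are Euclidean or spectral. Theorem 7 of [1] certifies a limit $v$ as globally optimal if
$$\|v\|_0<m,\quad\text{or}\quad\|v\|_0=m\ \text{ and }\ \nabla_if(v)>-\epsilon\min_{j\in\operatorname{supp}v}v_j\ \text{ for all }i\notin\operatorname{supp}v.\tag{2.2}$$

Recent lower bounds for related problems concern the worst case. Sparse ridge regression is NP-hard at every fixed rank at least two [2]. Under a Small-Set Expansion hypothesis, the sparsity overhead in least squares cannot be a sublinear power of the restricted condition number [3]. Neither result determines what can be achieved on random data.

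### 2.2 Sparse Fits to Noise and Algorithmic Barriers

On pure noise, (1.1) is a maximum spurious correlation problem. Fan, Shao and Zhou [4] study such maxima for supports much smaller than the sample. In sparse regression codes, where $m\ln N$ is of order $T$, a greedy encoder attains the optimal distortion [5]. For $m$ proportional to $T$, Nakanishi-Ohno et al. [6] predict by the replica method that the optimal distortion decays polynomially in $\beta$, and they study greedy methods numerically. The upper bound in Theorem 1 is the known union bound for restricted singular values [7], which we reprove for completeness.

Our barrier belongs to the overlap gap method of Gamarnik and Sudan [8]. It has been applied to regression with binary coefficients [9] and to low-degree polynomials [10], and it gives sharp thresholds for independent sets [11, 12] and spin glasses [13]. We adapt Wein's sequential selection of solutions along a path of instances [12]. We also use the positive-correlation argument of Huang and Sellke [14], which handles small success probabilities.

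The new difficulty is that real weights can occupy many orders of magnitude, and the obstruction may occur at any of them. We show that every portfolio above the threshold has a scale at which it contains too few positions, and we prove an overlap gap at that scale. To our knowledge, the threshold $a_{\rm st}$ has not been established before.

## 3 The Barrier for m-Sparse Sharpe Ratio Maximization

### 3.1 Random Model and Global Optimum

Fix $\rho\in(0,1)$, and let
$$n=T-1,\qquad m=\lfloor\rho n\rfloor,\qquad N=\lfloor\beta n\rfloor,\qquad0<\epsilon\le1 .$$
The entries of $R$ are independent $\mathcal N(0,1)$ variables. "With high probability" (whp) refers to $T\to\infty$ with $\rho,\beta,\epsilon$ fixed. The thresholds $\beta_0$ below do not depend on $\epsilon$.

**Theorem 1.** *For every $\eta>0$ and $\beta\ge\beta_0(\rho,\eta)$, whp*
$$\beta^{-\eta}\le\frac{S^*}{\min\{\epsilon^{-1/2},\beta^{a_{\rm opt}}\}}\le\beta^{\eta}.$$

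The proof is in Appendix A.2. To define stability, let $G$ be an independent copy of $R$ and put
$$R_s=e^{-s}R+\sqrt{1-e^{-2s}}\,G .$$

**Definition 1.** A *portfolio rule* is a sequence of Borel maps $R\mapsto w(R)\ne0$ with $\|w(R)\|_0\le m$. Write $\hat w=w/\|w\|$. The rule is *stable* if $\|\hat w(R)-\hat w(R_s)\|\to0$ in probability for some sequence $s=s_T\in(0,1]$ with $Ts_T\to\infty$.

Thus the rule only has to tolerate perturbations whose entries are slightly larger than $T^{-1/2}$. Negative weights are allowed. Since $S$ is invariant under positive scaling, the normalization does not affect the SR.

### 3.2 A Stable Algorithm

Put $X=R/\sqrt T$, with columns $X_i$, and $b=\mathbf 1_T/\sqrt T$. The algorithm seeks $v\ge0$ with $Xv$ close to $b$. It alternates between buying a batch of new assets and slightly adjusting the old positions.

Let $\rho'=\rho(1-1/\ln\beta)$, and define $\tau$ by $\beta\,\mathbb P(g>\tau)=\rho'$ for $g\sim\mathcal N(0,1)$. Set
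$$M=\lceil\tau^3\rceil,\qquad\theta=\tau^2\rho'/M,\qquad\rho_k=(k-1)\rho'/M .$$
Fix disjoint pools $I_1,\dots,I_M$ of $\lfloor N/M\rfloor$ assets each.

**Algorithm 1.** Start from $v=0$. For $k=1,\dots,M$:

1. Set $y=b-Xv$.
2. Set $u_i=0$ outside $I_k$. For $i\in I_k$, set
$$u_i=\frac{\tau}{1-\rho_k}\min\Big\{\frac{\|y\|}{\sqrt T},\ \tau^2\Big(X_i^\top y-\frac{\tau\|y\|}{\sqrt T}\Big)_+\Big\}.$$
3. Let $d$ minimize $\|y-X(u+d)\|^2+\tau^{-1}\|d\|^2$ subject to $|d_i|\le\theta v_i/4$ for all $i$.
4. Replace $v$ by $v+u+d$.

Return $w=v/\mathbf 1_N^\top v$ if $0\ne v\in\Omega$. Otherwise invest in the first asset.

The algorithm solves $O((\ln\beta)^{3/2})$ strongly convex quadratic programs with box constraints.

**Theorem 2.** *For every $\eta>0$ and $\beta\ge\beta_0(\rho,\eta)$, Algorithm 1 is stable, its output is feasible for (1.1), and whp*
$$S(w)\ge\beta^{-\eta}\min\{\epsilon^{-1/2},\beta^{a_{\rm st}}\}.$$
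*Moreover, for any $D_T\to\infty$ there are polynomial maps $\Phi$ of degree at most $D_T$ with $\mathbb E\|\Phi(R)\|^2\le1$ and $\mathbb E\|\Phi(R)-\hat w(R)\|^2\to0$.*

The proof is in Appendix A.3.

### 3.3 The Matching Lower Bound

Let $\mathbb S$ be the set of unit vectors in $\mathbb R^N$ with at most $m$ nonzero entries, of either sign. Define
$$\mathcal G_\ell(R)=\{v\in\mathbb S:S(v)\ge\beta^\ell\}.$$

**Theorem 3.** *For every $\ell>a_{\rm st}$ there are $C$ and $\beta_0$, depending only on $\rho$ and $\ell$, with the following property. Let $\beta\ge\beta_0$ and $T\ge T_0(\rho,\ell,\beta)$. Then every Borel map $\Phi:\mathbb R^{T\times N}\to\mathbb R^N$ and every $s\in[1/T,1]$ satisfy*
$$\mathbb P\Big(\operatorname{dist}\big(\Phi(R),\mathcal G_\ell(R)\big)\le\beta^{-\ell}\Big)\le C\Big[\mathbb P\big(\|\Phi(R)-\Phi(R_s)\|>\beta^{-\ell}\big)+e^{-sT/C}\Big]^{1/2}.$$

The proof is in Appendix A.4. The following heuristic explains the exponent. Suppose that $x(t)n$ positions exceed $\beta^{-t}/\sqrt n$. In refining a portfolio from accuracy $\beta^{-t}$ to $\beta^{-t-dt}$, there are about $\beta^{n\,dx}$ choices of new assets and $\beta^{nx\,dt}$ choices of weights. Each choice reduces the sample risk accordingly with probability about $\beta^{-n\,dt}$. A stable rule needs room to move at every scale, so it needs $dx\ge(1-x)\,dt$. Since $x\le\rho$, this gives $t\le a_{\rm st}$. Exhaustive search needs only the overall balance $\rho\ge(1-\rho)t$.

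**Corollary 4.** *Let $\eta>0$, $\ell=a_{\rm st}+\eta$ and $\beta\ge\beta_0(\rho,\eta)$.*

*(i) Every stable rule satisfies $S(w)\le\beta^\eta\min\{\epsilon^{-1/2},\beta^{a_{\rm st}}\}$ whp.*

*(ii) If $\Phi$ is a polynomial map of degree $o(T)$ with $\mathbb E\|\Phi(R)\|^2=O(1)$, then whp no vector of $\mathcal G_\ell(R)$ lies within distance $\beta^{-\ell}$ of $\Phi(R)$.*

Finally, we return to the algorithm and the optimality conditions of [1].

**Theorem 5.** *Let $\eta>0$, $\beta\ge\beta_0(\rho,\eta)$ and $\epsilon\le\beta^{-2a_{\rm opt}}$.*

*(i) Let $K$ be any integer independent of $T$; it may depend on $\rho,\beta,\epsilon$. Whp the iterates (2.1) satisfy*
$$\max_{1\le k\le K}S(v^{(k)})\le\beta^{-(a_{\rm opt}-a_{\rm st})+\eta}\,S^*.$$

*(ii) Whp no fixed point of the PGA map satisfies (2.2).*

The proofs are in Appendices A.5 and A.6.

## 4 Size of the Gap

The table evaluates the two exponents.

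| $\rho$ | $1/6$ | $1/3$ | $1/2$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|
| Global optimum, $a_{\rm opt}$ | 0.200 | 0.500 | 1.000 | 3.000 | 9.000 |
| Stable rules, $a_{\rm st}$ | 0.182 | 0.405 | 0.693 | 1.386 | 2.303 |

Their difference is $\rho^2/2+O(\rho^3)$ for small $\rho$, and their ratio is unbounded as $\rho\to1$.

The ridge parameter decides whether the gap appears. For $\epsilon=\beta^{-2\gamma}$, the two exponents are $\min\{\gamma,a_{\rm opt}\}$ and $\min\{\gamma,a_{\rm st}\}$. Hence a stable rule can attain the optimal exponent exactly when $\gamma\le a_{\rm st}$.

These statements require large $\beta$. They make no numerical prediction for the market data of [1], where $N/T\le5/3$.

## 5 Concluding Remarks

On Gaussian noise with $m$ proportional to $T$, large $N/T$ and negligible ridge, stable algorithms miss the globally optimal SR by a power of $N/T$, and we have determined that power. Every portfolio in this model has population SR zero. The two exponents therefore also measure how much exhaustive search and stable optimization can overfit.

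Several questions remain. We have not analyzed correlated returns or small $\beta$. Theorem 5(i) does not cover iteration counts that grow with $T$, and we do not know whether PGA attains $a_{\rm st}$. It is also open whether an unstable polynomial-time algorithm can exceed $a_{\rm st}$.

## A Appendix

Throughout, $\lambda=\ln\beta$. We first take $\beta$ sufficiently large and then $T$ sufficiently large.

### A.1 Preliminaries

Multiply $R$ on the left by an orthogonal matrix with first row $b^\top$. This shows that $Q^\top Q=A^\top A$, where $A\in\mathbb R^{n\times N}$ has independent $\mathcal N(0,1/n)$ entries and is independent of $p\sim\mathcal N(0,I/T)$. For unit $v$,
$$S(v)=\frac{p^\top v}{\sqrt{\|Av\|^2+\epsilon}}.\tag{A.1}$$

**Fact 6** (see [15, 16]). *A $c$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2c^2)}$. The norm of a standard Gaussian $d_1\times d_2$ matrix exceeds $\sqrt{d_1}+\sqrt{d_2}+t$ with probability at most $e^{-t^2/2}$. For $d_1\ge d_2$, its least singular value is below $\sqrt{d_1}-\sqrt{d_2}-t$ with at most the same probability. Also, $\|A\|\to1+\sqrt\beta$ in probability.*

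Fix an integer $k$. Take $t=\lambda\sqrt n/2$ and a union bound over at most $(e\beta)^{kn}$ sets of columns of $R$. For $\beta$ large in terms of $k$, with probability at least $1-\beta^{-n}$,
$$\max\{\|Av\|,\|Xv\|,|p^\top v|\}\le\lambda\|v\|\quad\text{whenever }\|v\|_0\le kn.\tag{A.2}$$

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Bounding the Gaussian density by its maximum gives
$$\mathbb P(\|y+Av\|\le\zeta)\le(2\zeta/\|v\|)^n\quad\text{for fixed }y\text{ and }v\ne0.\tag{A.3}$$
We also use two counting bounds. For $u\ge0$, $d\le n$, $\varrho\ge1$ and $x\in\mathbb R^d$,
$$\sum_{i\le u}\binom Ni\le e^n\beta^u,\qquad\#\{z\in\mathbb Z^d:\|z-x\|\le\varrho\sqrt n\}\le8^n\varrho^d.\tag{A.4}$$
The first follows from $\binom Ni\le\beta^in^i/i!$. For the second, the unit cubes around the lattice points lie in a ball of radius $\frac32\varrho\sqrt n$, and $(n/d)^{d/2}\le e^{n/(2e)}$.

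### A.2 Proof of Theorem 1

We need two lemmas. Let $\mathcal U=\{v\in\mathbb S:\|v\|_1\ge\sqrt m/2\}$.

**Lemma 7.** *Let $0<\ell<a_{\rm opt}$ and $\zeta=\beta^{-\ell}$, and fix $\lceil N/20\rceil$ indices. For large $\beta$, whp some $v\in\mathcal U$ supported on these indices satisfies $\|Av\|\le\zeta':=2\zeta\sqrt{\ln(1+\zeta^{-2})}$.*

*Proof.* Choose $\kappa>0$ with $2\sqrt\kappa\le\rho/2$ and $\ell(1-\rho)<(1-\kappa)\rho$. Draw a uniform $m$-subset $J$ of the given indices, and draw $v$ uniformly from the unit sphere of $\mathbb R^J$. Call $v$ *flat* if $\|v\|_4^4\le4/m$ and at most $\kappa m/2$ indices $i\in J$ have $|v_i|<\kappa/(2\sqrt m)$. Writing $v$ as a normalized Gaussian vector shows that it is flat whp. Flat vectors lie in $\mathcal U$ by Hölder's inequality. Define
$$Z=\mathbb E_v\big[\mathbf 1_{\{v\text{ flat}\}}e^{-n\|Av\|^2/(2\zeta^2)}\big],\qquad z_0=(1+\zeta^{-2})^{-n/2}.$$
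Let $(J',v')$ be an independent copy of $(J,v)$. Gaussian integration gives $\mathbb EZ\ge z_0/2$ and
$$\frac{\mathbb EZ^2}{z_0^2}\le\mathbb E\Big[\mathbf 1_{\{v'\text{ flat}\}}\Big(1-\frac{\langle v,v'\rangle^2}{(1+\zeta^2)^2}\Big)^{-n/2}\Big].\tag{A.5}$$
We may write $\langle v,v'\rangle^2=UY$, where $Y=\|v'_J\|^2$ and $U\sim\mathrm{Beta}(\frac12,\frac{m-1}2)$ is independent of $(J,J',v')$. With $j=|J\cap J'|$, we have
$$\mathbb E(1-U)^{-(m-3)/2}=\frac2{\mathrm B(\frac12,\frac{m-1}2)}\le\sqrt m,\qquad\mathbb P(j>x)\le2^m(40/\beta)^x .$$
Split (A.5) into three parts.

- If $j\le\kappa m$, flatness and Cauchy–Schwarz give $Y\le2\sqrt\kappa\le\rho/2$. Since $1-UY\ge(1-U)^Y$ and $\rho n/4\le(m-3)/2$, this part is at most $\sqrt m$.
- If $\kappa m<j\le(1-\kappa)m$, flatness gives $1-Y\ge\kappa^3/8$. This part is at most $2^m(40/\beta)^{\kappa m}(8/\kappa^3)^{n/2}\le1$.
- If $j>(1-\kappa)m$, we use that the base in (A.5) is at least $\max\{1-U,\zeta^2/2\}$. This part is at most $2^m(40/\beta)^{(1-\kappa)m}\sqrt m\,(2/\zeta^2)^{(n-m+3)/2}\le1$, by the choice of $\kappa$.

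The Paley–Zygmund inequality now gives $\mathbb P(Z\ge z_0/4)\ge1/(16(\sqrt m+2))$. On this event, some flat $v$ has $\|Av\|\le\zeta'/2+O(1/n)$. The minimum of $\|Av\|$ over the vectors of $\mathcal U$ supported on the given indices is an $n^{-1/2}$-Lipschitz function of $\sqrt nA$. By Fact 6, it is therefore at most $\zeta'$ whp. ∎

The next lemma removes short positions. Its proof follows the one-coordinate-at-a-time comparison of McDiarmid [17].

**Lemma 8.** *Fix an index set $I$ and $t>0$. Let $I'$ contain each index of $I$ with probability $1/2$, using independent coins that are also independent of $A$. Then*
$$\mathbb P(\exists v\in\mathcal U:\ v\ge0,\ \operatorname{supp}v\subseteq I,\ \|Av\|\le t)\ \ge\ \mathbb P(\exists v\in\mathcal U:\ \operatorname{supp}v\subseteq I',\ \|Av\|\le t).$$

*Proof.* For one index $i$ at a time, replace the constraint "$v_i=0$ unless $i\in I'$" by "$v_i\ge0$". Condition on all other columns and coins. If there is a solution with $v_i=0$, both conditional probabilities equal one.

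Otherwise, let $E$ be the set of values of the column $A_i$ that permit a solution with $v_i>0$. Since $\mathcal U$ is invariant under sign changes, a solution with $v_i<0$ exists exactly when $A_i\in-E$. The replacement changes the conditional probability from $\frac12\mathbb P(A_i\in E\cup-E)$ to $\mathbb P(A_i\in E)$, which is no smaller. ∎

***Proof of Theorem 1.*** For the lower bound, let $I=\{i:p_i\ge T^{-1/2}\}$, which is independent of $A$. Since $\mathbb P(g\ge1)>0.15$, whp $|I'|\ge N/20$. Apply Lemmas 7 and 8 with $\ell>a_{\rm opt}-\eta/2$. Whp there is a nonnegative $v\in\mathcal U$ supported on $I$ with $\|Av\|\le\beta^{-a_{\rm opt}+\eta/2}$. It satisfies $p^\top v\ge\|v\|_1/\sqrt T\ge\sqrt\rho/3$, and (A.1) gives the lower bound.

For the upper bound, put $\zeta=\beta^{-a_{\rm opt}-\eta/2}$ and take a $\zeta$-net of the unit sphere of each $m$-element support. The nets have at most $e^n\beta^m(3/\zeta)^m$ points in total. Under (A.2), a vector $v\in\mathbb S$ with $\|Av\|\le\zeta$ yields a net point $v'$ with $\|Av'\|\le2\lambda\zeta$. By (A.3), such a point exists with probability at most $(12e\lambda\beta^{-(1-\rho)\eta/2})^n\to0$. Hence whp
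$$\min_{v\in\mathbb S}\|Av\|\ge\beta^{-a_{\rm opt}-\eta/2}.\tag{A.6}$$
Together with (A.1) and (A.2), this proves the upper bound. ∎

### A.3 Proof of Theorem 2

In this proof, $o(1)$ denotes a quantity bounded by a deterministic function of $\beta$ that tends to zero, uniformly over the rounds. Each estimate holds whp. The number $M$ of rounds does not depend on $T$, so the estimates hold simultaneously.

Put $\varphi(g)=\min\{1,\tau^2(g-\tau)_+\}$. Gaussian tail asymptotics give $\tau^2=(2+o(1))\lambda$ and $\theta\tau=\rho+o(1)$. They also show that each of
$$\mathbb P(\varphi(g)=1),\qquad\mathbb E\varphi(g)^2,\qquad\tau^{-1}\mathbb E[g\varphi(g)]\tag{A.7}$$
equals $(1+o(1))\rho'/\beta$.

**Selected columns.** In round $k$, let $e_k=y/\|y\|$, or $e_k=b$ if $y=0$. This vector depends only on earlier pools. For $i\in I_k$, define
$$g_i=\sqrt T\,X_i^\top e_k,\qquad\tilde X_i=(I-e_ke_k^\top)X_i+g_i'e_k/\sqrt T,$$
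where the $g_i'$ are new independent standard Gaussians. Conditioning pool by pool shows that all the $g_i\sim\mathcal N(0,1)$ and $\tilde X_i\sim\mathcal N(0,I/T)$ are mutually independent. Step 2 reads
$$u_i=\frac{\tau\|y\|\varphi(g_i)}{(1-\rho_k)\sqrt T}.$$
Since $\theta<4$, the vector $v$ stays nonnegative. It is supported on $\{i:g_i>\tau\}$, whose size divided by $T$ converges in probability to $\rho'<\rho$. Thus $v\in\Omega$ whp.

Let $F$ be the set of indices in earlier pools with $\varphi(g_i)=1$. By (A.7), $|F|/T=\rho_k+o(1)$. The set $F$ depends only on the $g_i$. By Fact 6, all singular values of $\tilde X_F$ are therefore at least $c_0=(1-\sqrt\rho)/2$.

The matrix $X_F-\tilde X_F$ has rank at most $M$. Hence at least $|F|-M$ singular values of $X_F$ are at least $c_0$. Let $W$ be the pseudoinverse of $X_F$ restricted to the singular values that are at least $c_0$. Then $\|W\|\le1/c_0$, and $\Pi=X_FW$ is an orthogonal projection of rank $(\rho_k+o(1))T$.

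**One round.** We maintain the invariant
$$v_i\ge\tau\|y\|/\sqrt T\quad\text{for all }i\in F,\tag{A.8}$$
which is vacuous in the first round. Condition on the earlier pools and on $(g_i)_{i\in I_k}$. Then
$$Xu=\|y\|(\theta'e_k+z),\qquad z\sim\mathcal N\big(0,\sigma^2(I-e_ke_k^\top)/T\big),\qquad\|u\|=\sigma\|y\|,$$
where the law of large numbers and (A.7) give
$$\theta'=\frac{(1+o(1))\theta}{1-\rho_k},\qquad\sigma^2=\frac{(1+o(1))\theta}{(1-\rho_k)^2}.$$

Let $\xi=Wz$, and let $\bar\xi$ be its coordinatewise truncation at $\pm\rho/(8\sqrt T)$. By (A.8), the vector $d=-\|y\|\bar\xi$, supported on $F$, is feasible in Step 3. Each $\xi_i$ is a centered Gaussian of variance $O(1/(\tau T))$. Gaussian tail bounds and Fact 6 give $\|\xi-\bar\xi\|\le e^{-c\tau}$ for some $c=c(\rho)>0$. For this choice of $d$,
$$y-X(u+d)=\|y\|\big[(1-\theta')e_k-(I-\Pi)z-X_F(\xi-\bar\xi)\big].$$
By (A.2), the last term in brackets has norm at most $\lambda e^{-c\tau}=o(\theta)$. Moreover,
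$$\|(I-\Pi)z\|^2=(1-\rho_k+o(1))\sigma^2,\qquad e_k^\top(I-\Pi)z=o(\theta),\qquad\tau^{-1}\|\bar\xi\|^2=o(\theta).$$
The minimizer $d$ in Step 3 and the new residual $y_{\rm new}$ therefore satisfy
$$\|y_{\rm new}\|^2+\tau^{-1}\|d\|^2\le\Big(1-\frac{(1-o(1))\theta}{1-\rho_k}\Big)\|y\|^2.\tag{A.9}$$
In particular, $\|y_{\rm new}\|\le(1-\theta/4)\|y\|$. Each old position retains at least a fraction $1-\theta/4$ of its size. Each new position with $\varphi(g_i)=1$ is at least $\tau\|y\|/\sqrt T$. This preserves (A.8).

**Final value.** Multiplying (A.9) over the rounds shows that the final residual satisfies
$$\ln\frac1{\|y\|}\ge(1-o(1))\frac{\tau^2}2\sum_{k=1}^M\frac{\rho'/M}{1-\rho_k}=(a_{\rm st}-o(1))\lambda .$$
In every round, $\|u\|\le1$ and $\|d\|\le\sqrt\tau$. Hence $\|v\|\le M(1+\sqrt\tau)\le\tau^4$. Also,
$$p^\top v=1-b^\top y\ge\tfrac12,\qquad\|Qv\|^2=\tfrac Tn\|(I-bb^\top)y\|^2\le2\|y\|^2 .$$
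Thus $S(v)\ge\frac12(2\|y\|^2+\epsilon\tau^8)^{-1/2}$, which gives the stated bound.

**Stability.** Consider inputs with $\|X\|\le3\sqrt\beta$. We claim that every iterate is bounded and is Lipschitz in $X$ for the spectral norm, with constants independent of $T$. Steps 1, 2 and 4 preserve these properties because $N/T\le\beta$. The solution of Step 3 satisfies $\|d\|\le\|v\|$ and is the fixed point of
$$d\mapsto\operatorname{clip}_{\theta v/4}\Big(d-h\big[X^\top(X(u+d)-y)+\tau^{-1}d\big]\Big),\qquad h=(9\beta+\tau^{-1})^{-1},$$
where clip denotes projection onto the box. This map contracts by the factor $1-h/\tau$ and is Lipschitz in $(X,y,u,v)$ on bounded sets. Its fixed point is therefore Lipschitz too, which proves the claim.

Whp $\|X\|\le3\sqrt\beta$ and $\|v\|\ge\|Xv\|/\|X\|\ge1/(6\sqrt\beta)$. For every sequence $s\to0$, we have $\|R-R_s\|/\sqrt T\to0$ in probability. It follows that $\mathbb E\|\hat w(R)-\hat w(R_s)\|^2\to0$, so the rule is stable.

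Finally, let $\hat w=\sum_jH_j$ be the Hermite decomposition by degree. Then
$$\mathbb E\|\hat w(R)-\hat w(R_s)\|^2=2\sum_j(1-e^{-sj})\,\mathbb E\|H_j\|^2.\tag{A.10}$$
Taking $s=1/D_T$ shows that $\Phi=\sum_{j\le D_T}H_j$ has the required properties. ∎

### A.4 Proof of Theorem 3

Since $\ell>\ln\frac1{1-\rho}$, we can choose $\delta\in(0,1)$ and positive integers $L,k$ such that
$$(L+1)\delta\le\ell,\qquad(1+\delta-\delta^2)^L(1-\rho)\ge1,\qquad k\delta^2(1-\rho)\ge\ell+2.\tag{A.11}$$
For $v\in\mathbb S$, let $d_j(v)=\#\{i:|v_i|\ge\beta^{-j\delta}/\sqrt n\}$. Call $v$ *$j$-thin* if
$$d_{j+1}(v)-d_j(v)\le\delta(1-\delta)\big(n-d_{j+1}(v)\big).$$

**Lemma 9.** *Every $v\in\mathbb S$ is $j$-thin for some $j\in\{1,\dots,L\}$.*

*Proof.* Otherwise $n-d_j>(1+\delta-\delta^2)(n-d_{j+1})$ for all these $j$. Since $d_{L+1}\le\rho n$, (A.11) gives $n-d_1>n$, a contradiction. ∎

Fix $j\in\{1,\dots,L\}$, and put
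$$r=\beta^{-j\delta}/\lambda,\qquad r'=\beta^{-(j+1)\delta}.$$
For large $\beta$, we have $\beta^{-\ell}\le r'\le r/3$. Let $q(v)$ be obtained by rounding each entry of $v$ toward zero to a multiple of $r'/\sqrt n$. Then $\|q(v)-v\|\le r'$, and $q(v)$ has $d_{j+1}(v)$ nonzero entries.

**Lemma 10.** *As $v$ ranges over the $j$-thin vectors in a ball of radius $3r$, the vector $q(v)$ takes at most $\big(240\,\beta^{\delta-\delta^2(1-\rho)}\big)^n$ values.*

*Proof.* Fix one such vector $v^0$. Every other one satisfies $\|v-v^0\|\le6r$. There are at most $2^n$ values of $d=d_{j+1}(v)$, and at most $2^n$ possibilities for $\operatorname{supp}q(v)\cap\operatorname{supp}v^0$.

Consider the indices of $\operatorname{supp}q(v)$ outside $\operatorname{supp}v^0$. Since $\|v-v^0\|\le6r$, at most $36n/\lambda^2$ of them have $|v_i|\ge\beta^{-j\delta}/\sqrt n$. By thinness, there are at most $\delta(1-\delta)(n-d)$ others. For $\lambda\ge36$, (A.4) bounds the number of choices of these indices by $e^{2n}\beta^{\delta(1-\delta)(n-d)}$.

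Given its support, $q(v)$ is a point of a lattice of spacing $r'/\sqrt n$ within distance $6r+r'\le\beta^\delta r'$ of $v^0$. By (A.4), there are at most $8^n\beta^{\delta d}$ such points. The claim follows from $32e^2<240$ and
$$\delta(1-\delta)(n-d)+\delta d=\delta n-\delta^2(n-d)\le\big(\delta-\delta^2(1-\rho)\big)n.\qquad∎$$

Call $(q_0,\dots,q_k)$ a *chain* if $q_i=q(v_i)$ for $j$-thin vectors $v_i$ satisfying
$$r\le\operatorname{dist}(v_i,V_{i-1})\le2r\quad(1\le i\le k),\qquad V_{i-1}=\operatorname{span}(q_0,\dots,q_{i-1}).$$

Let $B=\lceil1/s\rceil$, and let $K$ be the least power of two that is at least $kB$. Then $K\le4k/s\le4kT$. Let $R^0,\dots,R^K$ be the stationary Markov process whose transitions have the law of $R\mapsto R_s$. It is reversible. Write $A^t$ for the matrix $A$ associated with $R^t$.

The next lemma is the overlap gap.

**Lemma 11.** *With probability at least $1-e^{-2T}$, there are no chain $(q_0,\dots,q_k)$ and times $t_1,\dots,t_k\in\{0,\dots,K\}$ such that $\|A^{t_i}q_i\|\le2\lambda r'$ for $1\le i\le k$.*

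*Proof.* By (A.4), there are at most $(22\beta^{1+\ell})^n$ choices of $q_0$. Given $q_0,\dots,q_{i-1}$, take an $r$-net of the unit ball of $V_{i-1}$ with at most $(3/r)^k$ points. The vector $v_i$ is within $3r$ of one of them. By Lemma 10, there are at most $(3/r)^k(240\beta^{\delta-\delta^2(1-\rho)})^n$ choices of $q_i$.

Fix a chain and the times. Let $u_i$ be the component of $q_i$ orthogonal to $V_{i-1}$. Then $\|u_i\|\ge r-r'\ge r/2$. The vector $A^{t_i}u_i$ is independent of the restrictions of all the matrices $A^t$ to $V_{i-1}$, since they are jointly Gaussian and uncorrelated. These restrictions determine the first $i-1$ events. By (A.3), the conditional probability of the $i$-th event is at most
$$(8\lambda r'/r)^n=(8\lambda^2\beta^{-\delta})^n.$$
The union bound is therefore at most
$$(K+1)^k(3/r)^{k^2}\Big[22\beta^{1+\ell}\big(1920\lambda^2\beta^{-\delta^2(1-\rho)}\big)^k\Big]^n .$$
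The prefactor is polynomial in $T$. By (A.11), the bracket is at most $22(1920\lambda^2)^k/\beta$, which tends to zero as $\beta\to\infty$. ∎

***Proof of Theorem 3.*** Let $E_j$ be the set of inputs $R$ for which some $j$-thin $v\in\mathcal G_\ell(R)$ satisfies $\|\Phi(R)-v\|\le\beta^{-\ell}$. It is a projection of a Borel set, so it is Lebesgue measurable. On $E_j$, choose a witness $v(R)$ whose rounding comes first in a fixed ordering of the finitely many possible roundings. This rounding is a measurable function $q(R)$. Put $q(R)=0$ outside $E_j$.

Call a pair $(R,R')$ *good* if both inputs lie in $E_j$ and $\|\Phi(R)-\Phi(R')\|\le\beta^{-\ell}$. Let $\pi_t$ be the probability that the first $t$ consecutive pairs of the process are good.

*Step 1: a lower bound on $\pi_K$.* This is the argument of [14]. Condition on the middle state of a path of length $2t$. The two halves are independent, and by reversibility they have the same conditional probability of being good. Thus $\pi_{2t}\ge\pi_t^2$, and so $\pi_K\ge\pi_1^K$. Likewise, $R$ and $R_s$ are conditionally independent and identically distributed given an intermediate state at time $s/2$. Hence
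$$\pi_1\ge\mathbb P(E_j)^2-\mathbb P\big(\|\Phi(R)-\Phi(R_s)\|>\beta^{-\ell}\big).\tag{A.12}$$

*Step 2: earlier solutions do not span later ones.* Fix a time $t\le K-B$ and at most $k$ times not exceeding $t$. Let $V$ be spanned by the values of $q$ at these times. Take an $r$-net of the unit ball of $V$ with at most $(3/r)^k$ points.

Given $R^0,\dots,R^t$, the matrix $A^{t+B}$ is a fixed matrix plus $c$ times an independent copy of $A$, where $c\ge1/2$. By (A.3), the probability that some net point $x$ satisfies
$$\|x\|\ge\tfrac12\quad\text{and}\quad\|A^{t+B}x\|\le3\lambda r\tag{A.13}$$
is at most $(3/r)^k(24\beta^{-\delta})^n$. There are only polynomially many choices of the times.

Consequently, outside an event of probability at most $e^{-T}$, the following all hold:

- (A.13) never occurs;
- the conclusion of Lemma 11 holds;
- (A.2) holds for every $R^t$ at sparsity $(k+1)n$.

*Step 3: an upper bound on $\pi_K$.* Suppose that these three properties hold and that all $K$ pairs are good. Write $v^t=v(R^t)$. By goodness, (A.1) and (A.2),
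$$\|v^{t+1}-v^t\|\le3\beta^{-\ell}\le r,\qquad\|A^tv^t\|\le\lambda\beta^{-\ell}\le\lambda r'.$$
Set $t_0=0$ and $q_0=q(R^0)$. For $i=1,\dots,k$, let $t_i$ be the first time after $t_{i-1}$ at which $\operatorname{dist}(v^t,V_{i-1})\ge r$, and set $q_i=q(R^{t_i})$.

This time exists and is at most $t_{i-1}+B\le iB$. Otherwise, at time $t=t_{i-1}+B$, the vector $v^t$ would be within $2r$ of a net point $x\in V_{i-1}$. The difference $x-v^t$ has at most $(k+1)m$ nonzero entries. So $\|A^tx\|\le2\lambda r+\lambda r'\le3\lambda r$, and (A.13) would occur.

At time $t_{i-1}$, the distance to $V_{i-1}$ is at most $r'<r$. Each step has length at most $r$, so the distance at time $t_i$ lies in $[r,2r]$. Thus $(q_0,\dots,q_k)$ is a chain. Moreover,
$$\|A^{t_i}q_i\|\le\|A^{t_i}v^{t_i}\|+\lambda r'\le2\lambda r',$$
which contradicts Lemma 11. We conclude that $\pi_K\le e^{-T}$.

By Step 1, $\pi_1\le e^{-T/K}\le e^{-sT/(4k)}$. Now (A.12) bounds $\mathbb P(E_j)$. By Lemma 9, the event in the theorem is contained in $E_1\cup\dots\cup E_L$. The theorem follows with $C=\max\{L,4k\}$. ∎

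### A.5 Proof of Corollary 4

For (i), apply Theorem 3 to $\Phi=\hat w$ with the sequence $s_T$ of Definition 1. This gives $S(w)<\beta^\ell$ whp. Also, (A.1) and (A.2) give $S(w)\le\lambda\epsilon^{-1/2}$ whp.

For (ii), let $D=o(T)$ be a positive integer bounding the degree, and take $s=(DT)^{-1/2}$. The identity (A.10), applied to $\Phi$, gives
$$\mathbb E\|\Phi(R)-\Phi(R_s)\|^2\le2sD\,\mathbb E\|\Phi(R)\|^2\to0.$$
Since $sT\to\infty$, the bound in Theorem 3 tends to zero. ∎

### A.6 Proof of Theorem 5

**Item (i).** By Theorem 1, Corollary 4 and a union bound, it suffices to show that each fixed iterate is stable. Constants in this part may depend on $\rho,\beta,\epsilon$ and the iteration number. We write $o_P(1)$ for a quantity whose norm tends to zero in probability as $T\to\infty$.

First use the deterministic step $h=0.999/((1+\sqrt\beta)^2+\epsilon)$, and write
$$v^0=p,\qquad y^k=Av^k,\qquad z^k=(1-h\epsilon)v^k+hp-hA^\top y^k,\qquad v^{k+1}=P_\Omega(z^k).$$
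All these vectors have bounded norm whp. Let $V_k=\operatorname{span}(v^0,\dots,v^k)$ and $Y_k=AV_k$, with $V_{-1}=\{0\}$.

*The entries of $z^k$ do not cluster.* We show by induction that $\operatorname{dist}(v^k,V_{k-1})$ is bounded below by a positive constant whp. This holds for $k=0$.

We use Gaussian conditioning, as in [18]. Suppose that $A$ has been revealed adaptively on a subspace $V$, and $A^\top$ on a subspace $Y$. Then the remaining block $P_{Y^\perp}AP_{V^\perp}$ is conditionally distributed as the same block of an independent copy of $A$.

Since $P_{Y_{k-1}^\perp}y^k=P_{Y_{k-1}^\perp}AP_{V_{k-1}^\perp}v^k$, the induction hypothesis shows that $\sigma=h\|P_{Y_{k-1}^\perp}y^k\|$ is bounded below whp. After $y^k$ is revealed, the only unknown part of $A^\top y^k$ is $P_{V_k^\perp}A^\top P_{Y_{k-1}^\perp}y^k$. As $V_k$ has bounded dimension,
$$z^k=\xi+\sigma g/\sqrt n+o_P(1).$$
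Here $\xi$ is determined by the revealed data and is bounded whp, and $g\sim\mathcal N(0,I_N)$ is independent of these data.

Let $x$ be any vector determined by the revealed data, and fix $\kappa>0$. The law of large numbers gives, whp,
$$\#\{i:|z^k_i-x_i|\le\kappa/\sqrt n\}\le C\kappa n,\tag{A.14}$$
with $C$ independent of $x$ and $\kappa$.

At least half of the entries of $\xi$ are $O(n^{-1/2})$, so a positive fraction of the entries of $z^k$ are positive. Hence $v^{k+1}$ agrees with $z^k$ in at least $cn$ coordinates, for some $c>0$. Choose $\kappa$ with $C\kappa\le c/2$. Then (A.14) gives $\|v^{k+1}-x\|\ge c':=\kappa\sqrt{c/2}$. Apply this to a $(c'/2)$-net of a sufficiently large bounded ball in $V_k$. The net has bounded size, so $\operatorname{dist}(v^{k+1},V_k)\ge c'/2$ whp. This completes the induction.

*The projection is stable at $z=z^k$.* Let $z'=z+o_P(1)$, and let $J,J'$ be the supports of $P_\Omega(z),P_\Omega(z')$. Let $t,t'$ be the positive parts of the $m$-th largest entries of $z,z'$. Both are $O(n^{-1/2})$. Fix $\kappa>0$. The set $H=\{i:|z_i-z_i'|>\kappa/\sqrt n\}$ satisfies $|H|/n=o_P(1)$. There are three cases.

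- Some $i\in J\setminus(J'\cup H)$ has $z_i>t+2\kappa/\sqrt n$. Then $|J'|=m$ and $J'\setminus H\subseteq J$, so $|J\triangle J'|\le2|H|$.
- Some $i\in J'\setminus(J\cup H)$ has $z_i<t-2\kappa/\sqrt n$. Then $|J|=m$ and $J\setminus H\subseteq J'$, which gives the same bound.
- Every $i\in(J\triangle J')\setminus H$ has $|z_i-t|\le2\kappa/\sqrt n$. Apply (A.14) to constant vectors on a finite grid of spacing $\kappa/\sqrt n$ covering the range of $t$. This gives $|J\triangle J'|\le|H|+O(\kappa n)$.

In every case,
$$\|P_\Omega(z)-P_\Omega(z')\|\le\|z-z'\|+\max\{t,t'\}\,|J\triangle J'|^{1/2}\le o_P(1)+O(\sqrt\kappa).$$
Since $\kappa$ is arbitrary, the left side is $o_P(1)$.

By induction, changing $(A,p,h)$ by $o_P(1)$ changes each fixed iterate by $o_P(1)$. By Fact 6, this applies to the actual iteration (2.1) on both $R$ and $R_s$, for $s=T^{-1/2}$. The norms of the iterates are bounded below whp, so their normalizations are stable.

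**Item (ii).** Symmetrization and the contraction inequality [16] give
$$\mathbb E\sup_{\|y\|=1}\Big(\frac N{\sqrt{2\pi}}-\|(R^\top y)_+\|_1\Big)\le2\sqrt{NT}.$$
The supremum is $\sqrt N$-Lipschitz in $R$. For large $\beta$, Fact 6 therefore gives, whp,
$$\|(X^\top y)_+\|_1\ge\frac{N\|y\|}{4\sqrt T}\quad\text{for all }y\in\mathbb R^T.\tag{A.15}$$

Suppose that a fixed point $v$ satisfies (2.2). At any fixed point, $\nabla f(v)$ vanishes on the support. If $\|v\|_0<m$, it is also nonnegative off the support. Under either condition in (2.2), the vector $p-Q^\top Qv$ thus equals $\epsilon v$ on the support, and its other entries are at most $\epsilon\|v\|/\sqrt m$. Hence
$$\|(p-Q^\top Qv)_+\|_1\le2N\epsilon\|v\|/\sqrt m .$$
On the other hand, $p-Q^\top Qv=X^\top y$ for $y=b-\frac Tn(I-bb^\top)Xv$, and $\|y\|^2\ge1+\|Av\|^2$. By (A.15), we get $v\ne0$ and
$$\frac{\|Av\|}{\|v\|}\le8\epsilon\sqrt{T/m}\le9\rho^{-1/2}\beta^{-2a_{\rm opt}}.$$
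For large $\beta$, this contradicts (A.6) with $\eta=a_{\rm opt}$. ∎
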